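# Orthogonal augmentation of state-space models with unmeasured states: an exact criterion for recovering the baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonality between a physics-based baseline model and an additive learning component identifies the physical parameters when the regressors are measured. This paper determines when the same holds for state-space models with unmeasured states. The answer is given by two integers: the shortest duration $\ell$ of a state excursion that the learning component can hide from the sensors, and a controllability index $\kappa$. For a linear baseline and an analytic residual satisfying an explicit nonlinearity condition, the baseline is recovered if and only if $\ell>\kappa$. The usual structure, which augments every state equation, therefore fails as soon as one state is unmeasured. In contrast, a generic baseline with $n$ states and a single sensor tolerates on the order of $\sqrt n$ unknown nonlinear functions of the whole state and input. Together with a finite-dimensional identifiability test, the same inequality is sufficient for nonlinear baselines. Under output noise, a linear baseline is estimated at the rate $\log N/\sqrt N$, even with an overparametrized network.

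## 1. Introduction

Model augmentation combines a first-principles baseline with an *artificial neural network* (ANN) that accounts for the neglected dynamics. When both parts are estimated together, the ANN can take over relations that belong to the baseline, and the physical parameters lose their meaning. Orthogonality of the two parts is a common remedy. It has been imposed through priors (Plumlee, 2017), minimum-norm decompositions (Yin et al., 2021), and regularization (Kon et al., 2022; Györök et al., 2025a; Richter and Kilbertus, 2026).

For input-output models, Györök et al. (2025b) enforce orthogonality by construction. They prove that the true parameters are recovered if the true residual is orthogonal to the baseline regressors. They leave open the state-space case without full-state measurement. There, the regressors are states of the model being estimated. A nonlinear change of the unmeasured coordinates preserves all outputs but changes the projection.

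Existing identifiability results do not settle this case. The classical tests of Glover and Willems (1974) and Vajda and Rabitz (1989) concern finitely many unknown parameters. Hsu et al. (2008) estimate unknown static nonlinearities whose arguments are measured. Treating the residual as an unknown input requires at least as many sensors as residual signals (Sain and Massey, 1969). Loman et al. (2026) show that models with unknown functions can lose identifiability once a state is unobserved.

We study a learning component that acts through $r$ directions of the state space, called *channels*. This is a linear fractional structure of the kind used by Schoukens and Tóth (2020), and $r=n$ gives the usual additive augmentation. The contributions are:

- A direct orthogonal parametrization for state-space models.
- A necessary and sufficient rank test, $\ell>\kappa$, for recovering a linear baseline (Theorems 10 and 12). The channel directions need not be known.
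- An extension of the sufficiency part to nonlinear baselines (Theorem 11).
- The exact set of channel counts that a generic baseline tolerates, which can far exceed the number of sensors (Corollary 13).
- Consistency and a nearly parametric convergence rate, without identifiability of the ANN weights (Theorems 16 and 18).

The proofs use the state isomorphism method, classical structural indices (Brunovský, 1970; Morse, 1973), and the fact that linear systems have nonlinear feedback symmetries (Gardner et al., 1989). Condition 4 is modeled on the variability assumptions of nonlinear independent component analysis (Hyvärinen et al., 2019).

Sect. 2 states the problem and Sect. 3 gives the parametrization. Sect. 4 contains the analysis, Sect. 5 works out two examples, and Sect. 6 concludes.

## 2. Problem statement

The data-generating system is

$$x_{k+1}=f(x_k,u_k),\qquad y_k=Cx_k+e_k,\qquad x_0=0,\tag{1}$$

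with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and measurement noise $e_k$. Its transition map is

$$f(x,u)=g_{\alpha^*}(x,u)+E\,[\phi(x,u)\beta^*+\delta(x,u)].\tag{2}$$

The channel matrix $E\in\mathbb R^{n\times r}$ has rank $r$, and $\delta$ is the unknown residual. The baseline consists of $\phi\beta$, which acts in the channels, and the remaining part $g_\alpha$. Let $L$ have full row rank and $\ker L=\operatorname{im}E$. We call $Lf=Lg_{\alpha^*}$ the *unaugmented equations*. All functions are real analytic on $\mathbb R^{n+m}$, as are tanh networks, and $f(0,0)=0$.

We consider two settings.

- **(L) Linear baseline.** Here $f=Ax+Bu+E\delta$, and all of $A,B,C,E$ are unknown. The term $\phi\beta$ ranges over all linear maps of $z=(x^\top,u^\top)^\top$ into $\mathbb R^r$.
- **(N) Nonlinear baseline.** Here $E$, $C$, $\phi$ and the family $g_\alpha$ are known.

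A *model* has the same form and order, has $r$ columns in its channel matrix, and starts from an equilibrium at the origin. Its quantities carry hats. It is an *exact fit* if it reproduces the noise-free output of (1) for every input sequence.

**Assumption 1.** With $[A_0\ B_0]=Df(0,0)$, the linearization $(A_0,B_0,C)$ is controllable and observable.

Orthogonality refers to an experiment. We write $\bar{\mathbb E}$ for the average over a training record, its expectation under a random input, or a steady-state expectation. All second moments used below are assumed finite. For a model, $\bar{\mathbb E}$ is evaluated along the model's own states under the same input.

**Condition 2 (Orthogonality).** $\bar{\mathbb E}[\phi^\top\phi]$ is nonsingular and $\bar{\mathbb E}[\phi^\top\delta]=0$.

These are the rank and orthogonality requirements of Györök et al. (2025b), written in the physical coordinates. The question is whether they determine the baseline from input-output data.

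## 3. Orthogonal-by-construction parametrization

### 3.1 Non-uniqueness caused by unmeasured states

**Example 3.** Let $E=I$, with any regressor $\phi$. For a polynomial $\pi:\mathbb R^p\to\ker C$ with $\pi(0)=0$, the map $T(x)=x+\pi(Cx)$ has inverse $x-\pi(Cx)$. Hence $T(f(T^{-1}(x),u))$ is an exact fit. By interpolation, its unmeasured states can take arbitrary values at every instant of a finite record where $Cx_k$ is nonzero and not repeated. Orthogonalization then returns the least-squares parameters of this fictitious trajectory.

The projection alone thus leaves the coordinates free. They have to be fixed by the equations that are not augmented.

### 3.2 Direct parametrization of orthogonal subcomponents

Simulate the model

$$\hat x_{k+1}=g_{\hat\alpha}(\hat x_k,u_k)+\hat E\,[\phi(\hat x_k,u_k)\beta_0+f^{\rm ANN}(\hat x_k,u_k)],\tag{3}$$

with an ANN offset that keeps the origin an equilibrium. Along the simulated trajectory, define

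$$\beta_{\rm aux}=\bar{\mathbb E}[\phi^\top\phi]^{-1}\bar{\mathbb E}[\phi^\top f^{\rm ANN}],\qquad \hat\beta=\beta_0+\beta_{\rm aux},\qquad \hat\delta=f^{\rm ANN}-\phi\beta_{\rm aux}.\tag{4}$$

Then $\bar{\mathbb E}[\phi^\top\hat\delta]=0$. This is the projection of Györök et al. (2025b), with $\beta_0$ as the free variable in place of $\hat\beta$. The sum of the two components is unchanged, so no implicit equation couples the projection to the states. In setting (L), the resulting $[\hat A\ \hat B]$ is the least-squares regression matrix of $\hat x_{k+1}$ on $(\hat x_k,u_k)$.

We also need to record how soon the input can reach the nonlinearity. Put

$$\Gamma_1=\partial_uf,\qquad \Gamma_{j+1}=(\partial_xf)\,\Gamma_j .$$

A system has *type* $\nu\ge0$ if $\Gamma_1,\dots,\Gamma_\nu$ and $L\Gamma_{\nu+1}$ are constant. We write $\Gamma=\Gamma_{\nu+1}$.

Type 0 only requires a constant input gain in the unaugmented equations, which is automatic in setting (L). In that setting, an ANN that reads only the state gives type 1. An ANN that reads only signals with an input delay of at least $\nu$ samples gives type $\nu$. From now on, the system and all models have one fixed type $\nu$.

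## 4. Theoretical analysis

### 4.1 Recovery of the baseline parameters

A channel in which the system behaves linearly cannot be detected. The following condition asks every channel to respond nonlinearly.

**Condition 4 (Nonlinearity).** If $a^\top\Gamma$ is constant on the intersection of $f^{-1}(0)$ with some neighborhood of the origin, then $a^\top E=0$.

**Remark 5.** Let $A_0$ be invertible, so that $f^{-1}(0)$ is locally a graph $x=\chi(u)$.

For $\nu=0$ the condition is generic. Let $v$ be the first input coordinate and $j\ge1$. Adding $\gamma v^{j+1}$ to $\delta$ adds $(j+1)E\gamma$ to the coefficient of $v^j$ in the first column of $\Gamma(\chi(u),u)$, and leaves lower coefficients unchanged. The coefficients for $j=1,\dots,r$ can therefore be made a basis of $\operatorname{im}E$. So the condition holds outside a proper algebraic set of the Taylor coefficients of $\delta$ of degrees $2,\dots,r+1$.

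It also covers simple physical residuals. In setting (L), let $m=r=1$ and $\delta=\psi(c^\top x)$ with $\psi$ nonlinear. Let $\nu$ be the least $j$ with $c^\top A^{j-1}B\ne0$. Then $\Gamma=A^\nu B+E\psi'(c^\top x)c^\top A^{\nu-1}B$, and the condition holds whenever $c^\top A_0^{-1}B\neq0$.

The criterion is formulated for the linearization with the residual replaced by a free signal. An *open trajectory* is a solution on $k\in\mathbb Z$ of

$$x_{k+1}=A_0x_k+B_0u_k+Ew_k .\tag{5}$$

**Definition 6.** A *hidden pulse* is an open trajectory with $u\equiv0$ and $Cx\equiv0$ whose state is nonzero and finitely supported. Let $\ell$ be the least number of consecutive instants containing the support of a hidden pulse, with $\ell=\infty$ if there is none. Further, let

$$\mathcal R_0=\operatorname{im}[B_0\ \cdots\ A_0^{\nu-1}B_0],\qquad \mathcal R_{k+1}=A_0\mathcal R_k+\operatorname{im}[B_0\ E],$$

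where $\mathcal R_0=\{0\}$ for $\nu=0$, and put $\kappa=\min\{k:\mathcal R_k=\mathbb R^n\}$.

The spaces $\mathcal R_k$ increase with $k$, and both indices are found by rank tests. Hidden pulses and the recursion for $\mathcal R_k$ depend on $(A_0,B_0)$ only through $LA_0$ and $LB_0$, so the baseline Jacobians may be used instead. For $\nu=0$, $\kappa$ is the controllability index of the baseline with inputs $(u,w)$.

The first lemma shows that an exact fit remains equivalent to the system when the channels are opened.

**Lemma 7.** Under Assumption 1 and Condition 4, every exact fit admits a local analytic diffeomorphism $T$ with $T(0)=0$ such that, near the origin,

$$T(f(x,u))=\hat f(T(x),u),\qquad \hat CT(x)=Cx,\tag{6}$$

$$DT(x)\operatorname{im}E=\operatorname{im}\hat E,\qquad DT(x)\Gamma_j=\hat\Gamma_j\quad(j\le\nu),\tag{7}$$

$$\hat L\,T(f(x,u)+Ew)=\hat L\hat f(T(x),u).\tag{8}$$

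*Proof.* The two linearizations have the same order and Markov parameters, so both are minimal. Let $O(x)$ collect the first $n$ outputs from state $x$ under zero input. The corresponding map $\hat O$ has injective derivative at $0$, hence an analytic local left inverse $\Pi$.

Exact fit gives $\hat O(\hat x_k)=O(x_k)$. Thus $\hat x_k=T(x_k)$ with $T=\Pi\circ O$, for $k\le n+1$ and small inputs. By controllability, $x_n$ covers a neighborhood of $0$, which proves (6). The matrix $DT(0)$ maps one controllability matrix to the other, so it is invertible.

Controllability also makes $f$ a submersion at the origin. We claim that

$$DT(f(x,u))\,\Gamma_j(x,u)=\hat\Gamma_j(T(x),u),\qquad j\le\nu+1.\tag{9}$$

For $j=1$, differentiate (6) in $u$. If (9) holds for some $j\le\nu$, then $DT(x)\Gamma_j=\hat\Gamma_j$ for all small $x$, because $f$ is locally onto. Differentiating (6) in $x$ and multiplying by $\Gamma_j$ gives (9) for $j+1$.

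Since $\hat L\hat\Gamma$ is constant, (9) implies

$$\hat L\,DT(x^+)\,[\Gamma(z)-\Gamma(z')]=0\tag{10}$$

for all small $z,z'\in f^{-1}(x^+)$. The columns of these differences lie in $\operatorname{im}E$, as $L\Gamma$ is constant. For $x^+=0$ they span $\operatorname{im}E$ by Condition 4. Select finitely many points of $f^{-1}(0)$ that achieve this, and move them with continuous local right inverses of $f$. The spanning property then persists for small $x^+$.

Hence $\hat L\,DT(x^+)E=0$. As $DT$ is invertible and $\hat E$ has $r$ columns, (7) follows. Moreover, $\hat LT$ is locally constant along $\operatorname{im}E$, so (6) gives (8). ∎

**Lemma 8.** Let Assumption 1 hold and $\ell>\kappa$. Suppose a polynomial map $\xi:\mathbb R^n\to\mathbb R^n$ is invariant under translations by $\mathcal R_0$ and satisfies $\xi(0)=0$, $C\xi=0$ and

$$L\,\xi(A_0x+B_0u+Ew)=LA_0\,\xi(x)\quad\text{for all }x,u,w.\tag{11}$$

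Then $\xi=0$.

*Proof.* Call an open trajectory *short* if it lies in $\mathcal R_0$ outside $\kappa$ consecutive instants. We first show that $\mathcal R_0$ and the states of short trajectories span $\mathbb R^n$.

Let $P$ project along $\mathcal R_0$ onto a complement. On that complement consider

$$b_{k+1}=P(A_0b_k+A_0\rho_k+B_0u_k+Ew_k),$$

with inputs $\rho_k\in\mathcal R_0$, $u_k$ and $w_k$. Its $k$-step reachable space is $P\mathcal R_k$, so its controllability index is $\kappa$. By Brunovský (1970), it is feedback equivalent to delay chains of lengths at most $\kappa$. Unit pulses traveling along these chains give trajectories $b$, each supported on at most $\kappa$ consecutive instants, whose states span the complement.

For such a trajectory, $b_k+\rho_k$ satisfies (5) up to finitely many forcing terms in $\mathcal R_0$. A forcing term $A_0^jB_0v$ at time $k$, with $j<\nu$, can be replaced by the input $v$ at time $k-j$. This alters the states only by elements of $\mathcal R_0$. We obtain a short trajectory $a$ with $Pa_k=b_k$, which proves the spanning claim.

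By (11), $\xi$ maps open trajectories to open trajectories with zero input and zero output. Let $(x_k)$ be any open trajectory and $(a_k)$ a short one. Then $\xi(x_k+a_k)-\xi(x_k)$ is either zero or a hidden pulse supported on at most $\kappa$ consecutive instants. Since $\ell>\kappa$, it is zero.

Every state lies on an open trajectory, because $[A_0\ B_0]$ is onto. Short trajectories can be shifted and scaled. Hence $\xi$ is invariant under all translations, and $\xi=\xi(0)=0$. ∎

**Lemma 9.** In Lemma 7, suppose that $\ell>\kappa$, $DT(0)=I$ and $L\hat f=Lf$. Then $\hat f=f$.

*Proof.* By (6) and (7), $\hat C=C$, we may take $\hat L=L$, and $DT(x)-I$ vanishes on $\mathcal R_0$. Suppose $T\ne\mathrm{id}$, and let $\xi$ be the lowest nonzero homogeneous term of $T-\mathrm{id}$, of degree $d$. Then $C\xi=0$, and $\xi$ is invariant under translations by $\mathcal R_0$.

Subtract $Lf(x,u)$ from both sides of (8). The terms of degree $d$ in $(x,u,w)$ are exactly (11), so Lemma 8 gives the contradiction $\xi=0$. Thus $T=\mathrm{id}$. By (6), $\hat f=f$ near the origin, and hence everywhere by analyticity. ∎

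**Theorem 10 (Recovery of a linear baseline).** In setting (L), let Assumption 1 and Conditions 2 and 4 hold, and let $\ell>\kappa$. For every exact fit orthogonalized by (4), there is an invertible matrix $M$ such that $\hat x_k=Mx_k$ for all inputs and

$$\hat A=MAM^{-1},\qquad \hat B=MB,\qquad \hat C=CM^{-1},\qquad \hat E\hat\delta(Mx,u)=ME\delta(x,u).$$

*Proof.* Put $M=DT(0)$ and change the model coordinates by $M^{-1}$. The regression that defines $[\hat A\ \hat B]$ commutes with this change, so we may assume $M=I$.

Lemma 7 then gives $\hat C=C$, $\operatorname{im}\hat E=\operatorname{im}E$ and $D\hat f(0,0)=Df(0,0)$. Both $L\hat f$ and $Lf$ are linear, so they coincide. By Lemma 9, $\hat f=f$, and the state trajectories agree. Therefore

$$[\hat A\ \hat B]=[A\ B]+E\,\bar{\mathbb E}[\delta z^\top]\,\bar{\mathbb E}[zz^\top]^{-1}.\tag{12}$$

The last term vanishes by Condition 2, and the residuals agree by subtraction. ∎

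Hence every physical parameter determined by the baseline transfer function is recovered. If that transfer function determines a minimal physical realization, then $M$ is unique. In that case the unmeasured states, the channel directions and the residual are recovered too. Without orthogonality of the true residual, the estimate is still unique up to similarity, and (12) is its error.

For setting (N), write $[A_\alpha\ B_\alpha]=Dg_\alpha(0,0)$.

**Theorem 11 (Recovery of a nonlinear baseline).** In setting (N), let Assumption 1 and Conditions 2 and 4 hold, and let $\ell>\kappa$. Suppose that the only solution of

$$CM=C,\quad LME=0,\quad LMA_{\alpha^*}=LA_\alpha M,\quad LMB_{\alpha^*}=LB_\alpha\tag{13}$$

with $M$ invertible is $(M,\alpha)=(I,\alpha^*)$. Then every exact fit orthogonalized by (4) has $\hat\alpha=\alpha^*$, $\hat\beta=\beta^*$, $\hat\delta=\delta$ and $\hat x_k=x_k$.

The hypothesis on (13) holds automatically if $\nu=0$ and there is no unknown parameter $\alpha$.

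*Proof.* Differentiating (6) and (8) at the origin shows that $(DT(0),\hat\alpha)$ solves (13). Lemma 9 therefore applies and gives $\hat f=f$. Thus the states agree and $\phi\hat\beta+\hat\delta=\phi\beta^*+\delta$. Multiplying by $\phi^\top$ and averaging gives $\hat\beta=\beta^*$.

For the last statement, apply Lemma 8 to $\xi(x)=(M-I)x$. ∎

### 4.2 Necessity of the index condition

When $\ell\le\kappa$, two admissible systems have the same input-output behavior and different baselines. No estimator can distinguish them.

**Theorem 12 (Necessity).** In setting (L), let Assumption 1 and Condition 2 hold, let $(A,B,C)$ be minimal, and let $\ell\le\kappa$. Put $J=\ell(2n+m)+1$. Suppose that either

- the state distribution under $\bar{\mathbb E}$ has a support with nonempty interior, or
- $\bar{\mathbb E}$ averages one record of length $N>n\ell J$, whose input avoids a certain Lebesgue null set.

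Then there are systems $f_t$, analytic in $t$ near $0$ and with $f_0=f$, having the same $E$, $C$ and type. Each is an exact fit and satisfies Assumption 1 and Condition 2, as well as Condition 4 if $f$ does. For all small $t\ne0$, the baseline of $f_t$ has a different transfer function from $(A,B,C)$.

*Proof. Step 1: a nonlinear symmetry.* Take a hidden pulse $v_1,\dots,v_\ell$ and put $v_0=v_{\ell+1}=0$. Thus $Cv_j=0$ and $v_{j+1}-Av_j\in\operatorname{im}E$ for $0\le j\le\ell$.

Choose $c\ne0$ orthogonal to $\mathcal R_{\kappa-1}$, and set $s_j(x)=c^\top A^jx$ for $0\le j<\ell$. The recursion for $\mathcal R_k$ shows inductively that $s_j$ vanishes on $\mathcal R_{\kappa-1-j}$ but not on $\mathcal R_{\kappa-j}$. Hence the $s_j$ are linearly independent and vanish on $\mathcal R_0$. Also, $s_j(f(x,u))=s_{j+1}(x)$ for $j\le\ell-2$.

For a function $h(s)=\sum_{i=1}^J\gamma_i\sin(is)$, define

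$$\eta(x)=\sum_{j=1}^{\ell}v_j\,h(s_{\ell-j}(x)).$$

Then $C\eta=0$ and

$$\eta(f(x,u))-A\eta(x)=v_1h\big(s_{\ell-1}(f(x,u))\big)+\sum_{j=1}^{\ell}(v_{j+1}-Av_j)\,h(s_{\ell-j}(x))\in\operatorname{im}E.\tag{14}$$

Since $D\eta$ is bounded, $T_t=\mathrm{id}+t\eta$ is a global analytic diffeomorphism for small $t$. It fixes $0$, and $f_t(x,u)=T_t(f(T_t^{-1}(x),u))$ is an exact fit. By (14), $Lf_t=L(Ax+Bu)$.

The type is preserved because $D\eta$ vanishes on $\mathcal R_0$. Assumption 1 is preserved by similarity, and Condition 4 by (7) and (9).

Let $[A_t\ B_t]$ be the regression matrix of $T_t(f(x,u))$ on $(T_t(x),u)$. The Gram matrix is nonsingular for small $t$, and the regression residual lies in $\operatorname{im}E$. So $f_t$ satisfies Condition 2 with this baseline, which equals $[A\ B]$ at $t=0$.

*Step 2: choice of $h$.* The $\ell J$ functions $\sin(i\,s_j(x))$ are linearly independent on $\mathbb R^n$. They are also independent on the experiment. In the first case this follows from analyticity.

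In the second case, the map from the inputs to $(x_n,x_{2n},\dots,x_{n\ell J})$ is a submersion at zero. The determinant of the functions evaluated at these states is therefore a nonzero analytic function of the inputs. Its zero set is null.

As $J>\ell(2n+m)$, we can choose $h\ne0$ such that every $h(s_j(x))$ is orthogonal to all entries of $x$, $u$ and $f(x,u)$. The second-moment matrix of $\eta(x)$ is then positive definite on the nonzero subspace $\mathcal V=\operatorname{span}\{v_j\}\subset\ker C$.

*Step 3: the baseline moves.* With this choice, the Gram matrix of $(T_t(x),u)$ is that of $z$ plus a positive semidefinite term. Hence $[A_t\ B_t]$ is defined for every real $t$, whether or not $T_t$ is invertible, and is rational in $t$.

Choose linear coordinates $x=(x',x'')$ with $\mathcal V=\{x'=0\}$. Then $C=[C'\ 0]$ and $T_t(x)=(x',x''+t\eta'')$. Dividing the second block by $t$ does not change the Markov parameters $CA_t^kB_t$.

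As $t\to\infty$, the rescaled regressors converge in mean square to $(x',\eta'',u)$, whose Gram matrix is nonsingular. The rescaled next state converges as well, and so do the regression matrices. In the limit, the equation for the next value of $x'$ has zero coefficient on $\eta''$, because $\eta''$ is orthogonal to $x'$, $u$ and $f(x,u)$.

The limiting Markov parameters thus have a realization of order $n-\dim\mathcal V<n$. By minimality, at least one of them differs from that of $(A,B,C)$. The corresponding rational function $CA_t^kB_t$ is not constant, so it takes its value at $t=0$ only finitely often. ∎

Under the hypotheses of Theorems 10 and 12, the baseline transfer function is therefore recovered **if and only if $\ell>\kappa$**. The function $h$ has a fixed number of terms, so longer records do not remove the ambiguity.

The standard additive structure has $r=n$ and $\nu=0$. Then $\kappa=1$, and $\ell=1$ unless $\ker C=\{0\}$. With this structure, orthogonality identifies a linear baseline only under full-state measurement.

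### 4.3 The admissible number of channels

**Corollary 13.** Let $1\le r\le n$, $1\le p\le n$ and $\nu m\le n$. For $(A_0,B_0,E,C)$ outside a proper algebraic set, $\ell>\kappa$ holds exactly when

$$r\le p\qquad\text{or}\qquad\Big\lfloor\frac{n-p}{r-p}\Big\rfloor>\Big\lceil\frac{n-\nu m}{r+m}\Big\rceil .\tag{15}$$

For $\nu=0$, it holds if $(2r-p)(r+m)\le n(m+p)$ and fails if $r(r+m)>n(m+p)$.

*Proof.* These are generic Kronecker indices (see Demmel and Edelman, 1995), and we verify them directly.

We have $\dim\mathcal R_k\le\nu m+k(r+m)$. If this bound is at least $n$, then $\mathcal R_k=\mathbb R^n$ is attained by $m$ input-driven delay chains of lengths at most $k+\nu$ and $r$ channel-driven chains of lengths at most $k$. A full-rank condition attained once holds generically. Thus $\kappa$ is the ceiling in (15).

If $r\le p$, then generically $CE$ is injective. The first nonzero state of a hidden pulse lies in $\operatorname{im}E\cap\ker C$, so $\ell=\infty$.

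Let $r>p$. A hidden pulse on $l$ instants solves $(l+1)n+lp$ homogeneous linear equations in $ln+(l+1)r$ unknowns. It exists if $l(r-p)>n-r$, that is, if $l\ge l_0=\lfloor(n-p)/(r-p)\rfloor$.

Conversely, give each of $p$ measured states its own channel. Arrange the other states in $r-p$ channel-driven delay chains of lengths at least $l_0$. This system has no shorter pulse, so generically $\ell=l_0$.

For $\nu=0$, the difference of the two fractions in (15) is

$$\frac{n(m+p)-p(r+m)}{(r-p)(r+m)}.$$

The inequality holds if this is at least $2$ and fails if it is below $1$. Rearranging gives the stated bounds. ∎

For fixed $m$ and $p$, the number of admissible channels thus grows like $\sqrt{n(m+p)}$. Take $m=p=1$ and $\nu=0$. For $n=20$, the admissible counts are exactly $r\le4$. The dependence on $r$ need not be monotone: for $n=36$, seven channels fail and eight succeed.

**Remark 14.** Condition 4 cannot be omitted from Theorem 10. Let $r=1$, and let $\delta(x)$ be nonlinear with a small derivative. Suppose $Av=\lambda v+E$ and $Cv=0$ for some $v$ and $\lambda$. Then $T(x)=x+v\delta(x)$ is invertible and

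$$T(f(x,u))=AT(x)+Bu+v\,[\delta(f(x,u))-\lambda\delta(x)].$$

This is an exact fit of type 0 with one channel and distorted states, even if $\ell=\infty$. The ANN should therefore not receive the input earlier than the true residual does.

### 4.4 Consistency analysis

Let $\vartheta\in\mathbb R^q$ collect all free parameters of the model, including the ANN weights. Let $\hat\vartheta_N$ minimize $\sum_{k<N}\|y_k-\hat C\hat x_k\|^2$ over a compact convex set $\Theta$. We then apply (4) on the training record. In this subsection, Condition 2 refers to the steady state.

**Condition 15 (Stability and excitation).**

1. The input is i.i.d., and its support $\mathbb U$ is a compact neighborhood of $0$. The noise is i.i.d., centered, sub-Gaussian and independent of the input.
2. On an open neighborhood of $\Theta$, the models are of type $\nu$, and their defining functions and matrices are jointly analytic in $(\vartheta,x,u)$. Some element of $\Theta$ gives the system (1).
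3. A compact convex set $\mathbb X\ni0$ is invariant for all these models and all inputs in $\mathbb U$. On it, $\|\partial\hat x_k/\partial\hat x_0\|\le K\lambda^k$ uniformly, with $\lambda<1$.

The stability requirement plays the same role as in Ljung (1978). It makes the steady state $X_\vartheta$ a continuous function of $\vartheta$ and of the input history in $\mathbb U^{\mathbb N}$. It solves

$$X_\vartheta(u_0,u_{-1},\dots)=f_\vartheta\big(X_\vartheta(u_{-1},\dots),u_0\big).\tag{16}$$

The derivative of the right side with respect to $X_\vartheta\in C(\mathbb U^{\mathbb N},\mathbb R^n)$ has spectral radius at most $\lambda$. By the implicit function theorem, $X_\vartheta$ is analytic in $\vartheta$. So is the mean-square output mismatch

$$V(\vartheta)=\mathbb E\|C_\vartheta X_\vartheta-CX\|^2,$$

where $X$ is the steady state of (1).

**Theorem 16 (Consistency).** Under Condition 15, $V(\hat\vartheta_N)=O(\log^2N/N)$ with probability 1. Under the additional hypotheses of Theorem 10, every Markov parameter of the estimated baseline converges to its true value with probability 1. Under those of Theorem 11, the same holds for $(\hat\alpha,\hat\beta)$.

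*Proof.* The errors $d_k(\vartheta)=\hat C\hat x_k-Cx_k$ are bounded and Lipschitz in $\vartheta$, uniformly in $k$. Take a $1/N$-net of $\Theta$ with $O(N^q)$ points. Each concentration bound below fails at a given net point with probability at most $N^{-q-2}$ if its constant is large enough. By the Borel–Cantelli lemma and the Lipschitz property, these bounds hold on all of $\Theta$ for large $N$.

Conditionally on the input, the sub-Gaussian tail bound gives

$$\sum_ke_k^\top d_k\le\tfrac14\sum_k\|d_k\|^2+O(\log N).$$

At the minimizer, $\sum_k\|d_k\|^2\le2\sum_ke_k^\top d_k$. Hence $\sum_k\|d_k(\hat\vartheta_N)\|^2=O(\log N)$.

Choose $H=O(\log N)$ with $\lambda^H\le1/N$. For $k\ge H$, the states are within $O(1/N)$ of functions of the last $H$ inputs. Keeping every $H$-th term gives independent, bounded, nonnegative variables. The Chernoff bound yields

$$\sum_k\|d_k(\vartheta)\|^2\ge\frac{N}{4H}V(\vartheta)-O(\log N),$$

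which proves the first claim. Splitting into $H+1$ subsequences and using Hoeffding's inequality shows similarly that the sample moments in (4) are uniformly within $O(\log N/\sqrt N)$ of their steady-state values.

Every limit point of $\hat\vartheta_N$ has $V=0$. By continuity, its output agrees with that of (1) for all histories in $\mathbb U^{\mathbb N}$, including those that start from rest. By analyticity in the inputs, it is an exact fit. Theorem 10 or 11 applies to it and also shows that its Gram matrix is nonsingular. The projection (4) is continuous there, which proves convergence. ∎

### 4.5 Rate of convergence

The ANN weights need not be identifiable, so the Hessian of $V$ may be singular. The baseline error is nevertheless controlled linearly by the output error.

**Lemma 17.** Assume Condition 15 and the hypotheses of Theorem 10. Let $b(\vartheta)$ be the squared Frobenius error of a fixed Markov parameter of the baseline, orthogonalized in steady state. Every zero $\vartheta_0\in\Theta$ of $V$ has a neighborhood on which $b\le K'V$ for some constant $K'$.

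*Proof.* The function $b$ is analytic near $\vartheta_0$. We use the curve selection lemma (Łojasiewicz, 1965): a point in the closure of a set defined by strict analytic inequalities is the starting point of an analytic arc that lies in the set for small $t>0$.

If the claim fails, apply this to $\{(\vartheta,s):V(\vartheta)<s\,b(\vartheta)\}$ at $(\vartheta_0,0)$. It gives an arc $\vartheta(t)$ with $b>0$ and $V=o(b)$ as $t\downarrow0$. Nonnegative analytic functions of $t$ vanish to even order or identically. It therefore suffices to show that $V=O(t^{2k})$ implies $b=O(t^{2k})$, for each $k\ge1$.

Write $\equiv$ for equality of the Taylor coefficients in $t$ of orders below $k$. If $V=O(t^{2k})$, these coefficients of the output mismatch vanish in $L^2$. By continuity they vanish for every history. Hence the outputs of the model and the system from rest agree in the sense of $\equiv$.

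In the proof of Lemma 7, choose $\Pi_t$ analytically in $t$ and put $T_t=\Pi_t\circ O$. Then (6) holds with $\equiv$. This relation is preserved by differentiation in $(x,u)$, so (9) and (10) also hold with $\equiv$. Here $\hat L_t$ can be chosen analytically, because $\hat E_t$ has rank $r$ at $t=0$. The spanning vectors in (10) do not depend on $t$. Thus $\hat L_t\,DT_t\,E\equiv0$, and (8) holds with $\equiv$.

Change the model coordinates so that $DT_t(0)=I$. Then $\hat C_t\equiv C$, we may take $\hat L_t\equiv L$, and linearity gives $L\hat f_t\equiv Lf$.

Suppose $T_t-\mathrm{id}\not\equiv0$, and take its lowest homogeneous term in $x$ with this property. As in Lemma 9, each coefficient of this term of order below $k$ in $t$ satisfies the hypotheses of Lemma 8. All these coefficients vanish, a contradiction. So $T_t\equiv\mathrm{id}$, and $\hat f_t\equiv f$ near the origin and hence everywhere.

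The linearization of the fixed-point equation (16) is invertible, so the steady states also agree in the sense of $\equiv$. The same follows for the regression matrices and the Markov parameters. Thus $b=O(t^{2k})$. ∎

**Theorem 18 (Rate).** Under Condition 15 and the hypotheses of Theorem 10, for every $j\ge0$ and with probability 1,

$$\hat C_N\hat A_N^{\,j}\hat B_N-CA^jB=O(\log N/\sqrt N).$$

*Proof.* Cover the compact zero set of $V$ in $\Theta$ by finitely many neighborhoods from Lemma 17, on which the Gram matrices are uniformly nonsingular. By Theorem 16, $\hat\vartheta_N$ eventually lies in their union, so $b(\hat\vartheta_N)=O(\log^2N/N)$. Replacing steady-state moments by sample moments adds $O(\log N/\sqrt N)$. ∎

## 5. Identification examples

Both examples are worked out analytically.

### 5.1 Academic example

Consider, with $\nu=0$ and $\theta_1\theta_2\ne0$,

$$x_1^+=x_2+u,\qquad x_2^+=\theta_1x_3+\delta_1(x,u),\qquad x_3^+=\theta_2x_1+\delta_2(x,u),\qquad y=x_3 .$$

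Two of the three equations contain unknown functions of all variables, and there is one sensor. An unknown-input observer cannot reconstruct the two residual signals.

However, $[B\ E]=I$ gives $\kappa=1$. The shortest hidden pulse is $(0,1,0),(1,0,0)$, so $\ell=2$. Under Assumption 1 and Conditions 2 and 4, Theorem 10 recovers the transfer function $\theta_2\zeta/(\zeta^3-\theta_1\theta_2)$. This determines both parameters, both unmeasured states and both residuals.

Now move the input from the first equation to the second. Then $\ell=2$ is unchanged, but $\kappa=2$. The map

$$T_t(x)=(x_1+th(x_1),\ x_2+th(x_2),\ x_3)$$

preserves the output and the unaugmented equation $x_1^+=x_2$. By Theorem 12, the baseline transfer function is no longer identifiable in setting (L). The actuator location alone can thus decide the outcome.

### 5.2 Physics-motivated example

Consider a linear mechanical baseline with positions $q$, velocities $v$, force inputs and the discretized kinematics $q^+=q+T_{\rm s}v$. The sensors measure $y=C_qq$.

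Suppose all velocity equations are augmented and $\nu=0$. Then $\kappa=2$. Any nonzero $q^\circ\in\ker C_q$ gives the hidden pulse

$$(q,v)=(0,\ q^\circ/T_{\rm s}),\quad(q^\circ,\ -q^\circ/T_{\rm s}).$$

If $\ker C_q=\{0\}$, there is no hidden pulse. Hence $\ell>\kappa$ holds exactly when every degree of freedom is measured. Leaving the kinematics unaugmented is not enough.

Suppose instead that one channel represents an unknown analytic friction force at the single actuated mass, and that the ANN reads the whole state but not the input, so $\nu=1$. If the transfer function from this force to the sensor is nonzero, no nonzero finitely supported force is invisible, and $\ell=\infty$. Under Assumption 1 and the test in Remark 5, one sensor then suffices for any number of masses. Dissipative friction is not orthogonal to the velocity, so the estimated baseline includes the linear equivalent of the friction, exactly as given by (12).

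## 6. Conclusion

For a linear baseline with unmeasured states, orthogonal augmentation recovers the baseline exactly when the shortest hidden pulse is longer than the controllability index. This excludes augmentation of all state equations, yet permits many more unknown nonlinearities than sensors. When the test holds, the baseline is estimated at a nearly parametric rate.

The results assume analytic dynamics, a known order and channel count, and global minimization of the cost. For nonlinear baselines only sufficiency has been proved. The converse concerns the full baseline transfer function, so individual parameters of a tightly structured baseline may remain identifiable when the test fails. Channels that the input reaches with different delays fall outside Condition 4 and are a natural subject for further work.
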